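# Hidden Model MDPs: the Limits of Approximation in Adaptive Management

Claude

*Autonomous unpublished manuscript*

## Abstract

In adaptive management, decisions must be taken before it is known which of $m$ candidate models governs a system. Chadès et al. (2012) formalised this task as a hidden model MDP (hmMDP) and proved that its exact finite-horizon solution is PSPACE-complete. We determine how well the optimal finite-horizon value can be approximated when rewards are nonnegative. Solving each model separately gives a factor $m$. We prove that a factor $m^{1-\varepsilon}$ is PSPACE-hard for every fixed $\varepsilon>0$, even with two actions, a uniform prior and a common goal. We also give a deterministic algorithm that estimates the value within a factor $O(1+m/k)$ in time $2^{O(k)}n^{O(1)}$, for any $k\ge1$ and input length $n$. Under the randomized Exponential Time Hypothesis, the linear dependence of the exponent on $k$ is necessary, and the resulting polynomial-time factor $O(1+m/\log n)$ is optimal up to a constant.

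## Introduction

A manager who consults several experts receives several predictions of how a population will respond to intervention. Each decision then affects both the population and what is learned about the experts. Chadès et al. (2012) introduced hmMDPs to describe this situation, and showed that comparing the optimal finite-horizon value with a threshold is PSPACE-complete. Their result does not say how much accuracy must be given up to make the problem tractable.

The same structure has been studied under the names multi-model MDP (Steimle, Kaufman, and Denton 2021), latent MDP (Kwon et al. 2021) and multiple-environment MDP (Raskin and Sankur 2014). Exact PSPACE-completeness is now known for worst-case and partially observable variants (Brice et al. 2026; Bovy et al. 2026). Additive approximation algorithms exist for parity objectives (Bordais and Raskin 2026). Chen et al. (2024) show that approximate planning is NP-hard even for well-separated models, and give conditional time lower bounds in that setting.

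Multiplicative guarantees set hmMDPs apart from general POMDPs. The latter have no polynomial-time constant-factor approximation unless P = PSPACE (Lusena, Goldsmith, and Mundhenk 2001). In an hmMDP, a factor $m$ is always available (Kwon et al. 2021), and a hardness gap cannot be amplified by redrawing the hidden variable.

In this paper, we show that for nonnegative rewards the factor $m$ is close to the best possible. Improving it to $m^{1-\varepsilon}$ is as hard as exact solution (Proposition 1). In polynomial time, the value estimate can be improved by a logarithmic factor (Proposition 3), and under the randomized Exponential Time Hypothesis by no more (Proposition 2).

### An Example

Let the models be the vertices of a graph, with one treatment per vertex. Treatment $a$ saves the population in model $a$, destroys it in the neighbouring models, and otherwise does nothing. The optimal success probability is the independence number divided by $m$, so a factor $m^{1-\varepsilon}$ is NP-hard (Zuckerman 2007). This example has short optimal plans and its threshold problem lies in NP. PSPACE-hardness requires a different construction.

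After fixing notation, we introduce a restricted class of hmMDPs and use it to prove both lower bounds. We then present the algorithm and discuss what remains open.

## Hidden Model MDPs

An hmMDP is a tuple $\langle X,Y,A,\{p_y\},\{r_y\},H,\gamma,b_0\rangle$ with an initial state $x_0$, where:

- $X$ and $A$ are finite sets of states and actions;
- $Y$ is a set of $m$ models, one of which is drawn from $b_0$ and then stays fixed and hidden;
- $p_y(x'|x,a)$ and $r_y(x,a)$ are the transitions and rewards of model $y$;
- $H$ is the horizon and $\gamma\in[0,1]$ is the discount factor.

A policy sees past states and actions. Let $V^*$ be the largest expectation of $\sum_{t=0}^H\gamma^tr_y(x_t,a_t)$. The input has length $n$ and consists of rational tables, with $H$ in unary. **Rewards are nonnegative throughout.** A *$\rho$-approximation* is a number in $[V^*/\rho,V^*]$.

We use unnormalised beliefs $w\in\mathbb R_+^Y$, called *weights*. For *nodes* $v=(x,t)$ and $v'=(x',t+1)$, put $r_{va}=(\gamma^tr_y(x,a))_y$ and $D_{vav'}=\operatorname{diag}(p_y(x'|x,a))$. Then $V^*=V_{(x_0,0)}(b_0)$, where

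$$V_v(w)=\max_a\Big[r_{va}\cdot w+\sum_{v'}V_{v'}(D_{vav'}w)\Big]\tag{1}$$

and the sum is empty at time $H$.

Call a maximum of finitely many nonnegative linear forms a *gauge*. Gauges are monotone, subadditive and positively homogeneous, and every $V_v$ is a gauge. For a unit vector $e_y$, the value $V_v(e_y)$ is that of an ordinary MDP and is computable in polynomial time.

## From hmMDPs to Elimination Problems

A *skeleton* is an acyclic MDP with two actions, in which each transition is deterministic or a fair coin toss and every run ends at a goal state. An *elimination problem* attaches to each other state a set of models that the state *eliminates*. It defines the following hmMDP.

- Model $y$ follows the skeleton, except that it moves to an absorbing sink from any state that eliminates $y$.
- The goal pays 1 and leads to the sink. All other rewards are 0.
- The prior is uniform, $\gamma=1$ and $H=|X|$.

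Outside the sink, policies of the hmMDP are exactly policies of the skeleton. The value of a policy in model $y$ is the probability that its skeleton run never eliminates $y$. Hence

$$V^*=\frac1m\max_\pi E_\pi[\text{number of models surviving the skeleton run}].\tag{2}$$

We describe skeletons by programs whose configurations are the states. A choice among several options is made by successive binary choices.

## Complexity of Approximating hmMDPs

### PSPACE-Hardness

**Proposition 1.** *For every fixed $\varepsilon\in(0,1/2)$, it is PSPACE-complete to distinguish between the following cases:*

- *(Yes) some policy has value at least $m^{-\varepsilon}$ in every model;*
- *(No) $V^*\le m^{-1+\varepsilon}$.*

*This holds for elimination problems with $H=|X|\le m^\varepsilon$. Consequently, for every fixed $\varepsilon>0$, approximation within $m^{1-\varepsilon}$, or within $n^{1-\varepsilon}$, is PSPACE-hard.*

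Membership follows from the exact result of Chadès et al. (2012). For hardness, we reduce from the following problem.

**Definition 1** (GAP-SSAT$_\delta$). *We are given a formula $\phi$ with $q$ clauses of three literals each, repetitions allowed. Its variables are set in a given order, some by a player and the others by fair coins. The player sees all earlier values. We must distinguish between two cases:*

- *(Yes) some strategy always satisfies every clause;*
- *(No) every strategy violates at least $\delta q$ clauses in expectation.*

This problem is PSPACE-hard for an absolute constant $\delta\in(0,1)$ (Condon et al. 1997, Theorem 3.1 and its proof).

We first turn $\phi$ into a game in which the manager tries to mark few distinct labels. Such gaps are usually amplified by substituting an instance into itself, as for labelled paths (Hassin, Monnot, and Segev 2007). With random moves this fails: a second visit to an inner copy tosses new coins, and so marks new labels even in the Yes case. We therefore let the manager choose all the bits on return visits.

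Delete unused variables. Let $O$ be the set of $B=3q$ literal occurrences, and fix a depth $d$. A *label* is a word of length $d$ over $O\times\{0,1\}$. On a label $u$, the procedures PLAY$(u)$ and REPLAY$(u)$ both just mark $u$. On a shorter word they act as follows.

- **PLAY$(u)$, first phase.** Each variable in turn receives a bit $b$, from the manager or from a coin, as in $\phi$. Once it is set, call PLAY$(u(o,b))$ for each of its occurrences $o$.
- **PLAY$(u)$, second phase.** For each clause, the manager selects one of its occurrences $o$. Call REPLAY$(u(o,b))$, where $b$ is the bit that makes this literal true.
- **REPLAY$(u)$.** For each $o\in O$, the manager selects a bit $b$. Call REPLAY$(u(o,b))$.

The *marking game* is PLAY on the empty word. A stack frame stores only its position in the procedure and its current bit, so the game has $B^{O(d)}$ states.

**Lemma 1.** *In the Yes case, some policy always marks exactly $B^d$ distinct labels. In the No case, every policy marks at least $(1+d\delta/3)B^d$ distinct labels in expectation.*

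*Proof.* Call $u$ *played* if PLAY$(u)$ is called. In every run, each sequence of $j$ occurrences underlies exactly one played word. So there are $B^j$ played words of length $j$.

In the Yes case, follow the winning strategy in each first phase, and select true literals in each second phase. In REPLAY$(u)$, repeat the bits used in PLAY$(u)$. By induction, REPLAY is only called on words whose PLAY has finished. Only played labels are then marked.

In the No case, fix a sequence of $j<d$ occurrences and consider the corresponding call PLAY$(u)$. Condition on the history before this call and on the coins used in its nested calls. Its own coins remain independent and fair, and the policy induces a strategy for $\phi$. Its first phase therefore violates at least $\delta q$ clauses in expectation.

Each violated clause causes a call REPLAY$(u')$ with $u'=u(o,b)$ unplayed. This call marks $B^{d-j-1}$ distinct labels, all of which have $u'$ as their shortest unplayed prefix. Different pairs of a played word and a violated clause give different words $u'$. These sets of labels are thus disjoint from each other and from the played labels. The expected total is at least

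$$B^d+\sum_{j=0}^{d-1}B^j\,\delta q\,B^{d-j-1}=(1+d\delta/3)B^d.\qquad\square$$

We now repeat the game without redrawing the hidden model. Before each round, a new hash function spreads the surviving models over the labels. The analysis uses the second-moment calculation behind the leftover hash lemma (Impagliazzo, Levin, and Luby 1989).

*Proof of Proposition 1.* Fix $d$ so that $C:=d\delta/3\ge3/\varepsilon$. Let $L=2^\lambda$ be the least power of two with $L\ge(2B)^d$, and encode the labels injectively in $\{0,1\}^\lambda$. Put $\mu=B^d/L$, so that $2^{-d-1}<\mu\le2^{-d}$. For a constant $s$ chosen below, the reduction is as follows.

- $Y$ is the set of polynomials of degree less than $s$ over the field $\mathbb F$ of order $L^2$. Thus $m=L^{2s}$.
- The skeleton runs $T=\lceil\log_2m/(C\mu)\rceil$ rounds and then reaches the goal.
- Each round begins by drawing uniform $\alpha,\beta,\xi\in\mathbb F$, which are stored until the round ends. Let $h(y)$ be the first $\lambda$ coordinates of $\beta y(\alpha)+\xi$ in a fixed basis over $\mathbb F_2$.
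- The round then runs the marking game. Marking a label $\ell$ eliminates $h^{-1}(\ell)$.

We have $|X|\le TL^c$ for a constant $c$ independent of $s$. Choose $s$ with $2s\varepsilon\ge c+3$. By duplicating all clauses, we may take $L$ larger than any given constant. Since $T=O(\log L)$, we may then assume

$$|X|\le m^\varepsilon,\qquad L^2+1\le m^\varepsilon,\qquad \sqrt{(s+1)/L}\le\mu,\qquad m^{\varepsilon/3}\ge2.$$

The reduction is deterministic and takes polynomial time.

*Yes case.* In each round, use the policy of Lemma 1 and ignore $h$. For each $y$, the value $h(y)$ is uniform and independent of the marked set, and the rounds are independent. Since $1-\mu\ge4^{-\mu}$ for $0\le\mu\le1/2$, model $y$ survives with probability

$$(1-\mu)^T\ge\tfrac12m^{-2/C}\ge m^{-\varepsilon}.$$

*No case.* Fix a policy and a history up to the start of a round. Suppose that the surviving set $S$ has $|S|\ge L^2$. Two distinct polynomials agree at $\alpha$ with probability at most $s/L^2$. When they disagree, their hashes collide with probability $1/L$. With $\Delta_\ell=|S\cap h^{-1}(\ell)|-|S|/L$, we obtain

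$$E\sum_{\ell\in\{0,1\}^\lambda}\Delta_\ell^2=\sum_{y,y'\in S}\Pr[h(y)=h(y')]-\frac{|S|^2}L\le|S|+\frac{s|S|^2}{L^2}\le\frac{(s+1)|S|^2}{L^2}.$$

By Cauchy–Schwarz, $E\sum_\ell|\Delta_\ell|\le\mu|S|$.

A marked set $M$ eliminates at least $|M||S|/L-\sum_\ell|\Delta_\ell|$ members of $S$, however $M$ depends on $h$. Lemma 1 applies for each fixed $h$, so $E|M|/L\ge(1+C)\mu$. The round therefore eliminates at least $C\mu|S|$ members of $S$ in expectation.

Let $Z_t$ be the number of survivors after $t$ rounds if this number is at least $L^2$, and 0 otherwise. We have shown that $EZ_{t+1}\le(1-C\mu)EZ_t$, so $EZ_T\le me^{-C\mu T}\le1$. By (2),

$$V^*\le(L^2+1)/m\le m^{-1+\varepsilon}.$$

The two cases differ by a factor $m^{1-2\varepsilon}$, and $n=O(m^{1+3\varepsilon})$. As $\varepsilon$ is arbitrary, both approximation claims follow. □

### Running Time

The *randomized Exponential Time Hypothesis* (rETH; see Impagliazzo and Paturi 2001) states that, for some $\delta_0\in(0,1)$, no bounded-error algorithm decides 3SAT on $N$ variables in time $O(2^{\delta_0N})$.

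**Proposition 2.** *Assume rETH. The following hold even for elimination problems in which every model is deterministic.*

1. *Let $\rho\ge1$ be a constant, or let $\rho=m^\theta$ for a constant $\theta\in(0,1)$. No $\rho$-approximation runs in time $2^{\delta_0m/(34\rho)}n^{O(1)}$.*
2. *If $g(n)\to\infty$, no polynomial-time algorithm achieves the factor $\max\{1,\,m/(g(n)\log n)\}$.*

The proof combines fingerprinting (Karp and Rabin 1987) with a random bipartite graph, in the spirit of Lin's (2018) composition with threshold graphs.

*Proof.* Pad a 3CNF formula so that it has $N=t^2$ variables, split into $t$ blocks of $t$ bits. A label is now a block together with an assignment to it, so there are at most $4^t$ labels. Given $32N\le m\le2^N$, put $C=\lceil16t\ln m\rceil$ and construct the following problem.

- There is one round for each of the first $NC^{2t}$ primes $p$. At its start, the manager announces a residue modulo $p$.
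- The round makes one pass per clause. In a pass, the manager spells out a full assignment block by block, marking the corresponding labels.
- The skeleton tracks whether the clause is satisfied, and the residue of the assignment read as an integer. If the clause is violated or the residue is not the announced one, all models are eliminated.
- The reduction makes each label eliminate each model independently with probability $1/(4t)$.

The skeleton is deterministic and has $2^{O(t\log N)}$ states. The input length and the construction time are therefore $m2^{o(N)}$.

Suppose that the formula is satisfiable. Repeating one satisfying assignment passes every check and marks $t$ labels. Each model survives independently with probability at least $3/4$. By Hoeffding's inequality, $V^*\ge1/2$ except with probability $e^{-m/8}$.

Suppose that it is unsatisfiable. We claim that a run passing every check marks at least $C$ labels. Otherwise it spells out fewer than $C^t$ distinct assignments. Their nonzero differences have fewer than $NC^{2t}$ prime divisors in total, so the prime of some round separates them all. Every pass of that round then uses the same assignment. This assignment satisfies every clause, a contradiction.

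Put $K=16N$. The probability that some $C$ labels all spare some $K$ models is at most

$$4^{tC}m^Ke^{-CK/(4t)}\le m^{-K},$$

because $CK/(8t)=2tC$ and $CK/(8t)\ge2K\ln m$. Outside this event, $V^*<16N/m$.

Any approximation with factor at most $m/(32N)$ therefore decides satisfiability with bounded error. For part 1, choose $m$ polynomial in $N$ with $32N\le m/\rho\le33N$. The total time is $2^{33\delta_0N/34+o(N)}$.

For part 2, suppose that the algorithm takes time $O(n^c)$ with $c\ge1$, and choose $m=\lceil2^{\delta_0N/(2c)}\rceil$. Then $\log n=\Omega(N)$, so the factor is eventually at most $m/(32N)$. The total time is $2^{\delta_0N/2+o(N)}$. Both bounds contradict rETH. □

## Solution Methods

**Proposition 3.** *There is a deterministic algorithm which, given a finite-horizon hmMDP with nonnegative rewards and an integer $k\ge1$, returns a $524\lceil m/k\rceil$-approximation in time $2^{O(k)}n^{O(1)}$. In particular, every factor $\rho\ge1048$ is attainable in time $2^{O(m/\rho)}n^{O(1)}$, and the factor $O(1+m/\log n)$ is attainable in polynomial time.*

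Split $Y$ into $\lceil m/k\rceil$ groups of at most $k$ models, and restrict $b_0$ to each group. By monotonicity and subadditivity, $V^*$ lies between the maximum and the sum of the resulting values. It therefore suffices to obtain the factor 524 when $|Y|=k$, which we now assume.

Rounding beliefs to a coarse grid would create an error at each of the $H$ steps. Instead, we cover the relevant weights by few cells and record polynomial moments within each cell. This is a moment relaxation of occupation measures, as used in control by Lasserre et al. (2008). The work lies in bounding the number of cells and the degree.

### Reducing the Belief Space

Put $\theta=1-1/(2k)$. The *reduction* of $w$ at $v$ is a restriction $w|_S$, with $S\subseteq\operatorname{supp}w$, that maximises $\theta^{|S|}V_v(w|_S)$. Ties are broken in favour of smaller sets. We call the result a *reduced* weight.

Let $w\neq0$ be reduced, with support $S$. Then $V_v(w)>0$, and deleting a coordinate multiplies the value by at most $\theta$. Let $\alpha$ be a linear form of the gauge $V_v$ that is maximal at $w$. Deleting $y$ loses at most $\alpha_yw_y$, so $\alpha_yw_y\ge V_v(w)/(2k)$. It follows that, for all $u\ge0$ supported in $S$,

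$$\sum_{y\in S}\frac{u_y}{w_y}\le2k\,\frac{V_v(u)}{V_v(w)}.\tag{3}$$

In particular, $V_v(e_y)>0$ for all $y\in S$. We consider only nonempty sets $S$ with this property.

An *anchor* for $(v,S)$ is a vector $u$ with support $S$ such that every reduced weight with support $S$ has a positive multiple $w$ satisfying $\sum_{y\in S}|\log_2(w_y/u_y)|\le15k$. We find one by maximising a product of coordinates, as in Lozanovskii's (1969) factorisation.

**Lemma 2.** *Given a function $\hat V$ with $V_v/524\le\hat V\le V_v$, an anchor of polynomial length can be computed in time $2^{O(k)}n^{O(1)}$, using calls to $\hat V$ on arguments of polynomial length.*

*Proof.* Give $u$ the score $\prod_{y\in S}u_y/\hat V(u)^{|S|}$. Start from the indicator vector of $S$. While it is possible to at least double the score in this way, replace $u$ by $(u_y2^{j_y})_y$, where $j\in\mathbb N^S$ has sum $12k$. Each step has $2^{O(k)}$ candidates.

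The initial score is at least $2^{-\operatorname{poly}(n)}$. Since $V_v(u)\ge u_yV_v(e_y)$, every score is at most $524^k/\prod_{y\in S}V_v(e_y)\le2^{\operatorname{poly}(n)}$. The search thus stops after polynomially many steps.

Let $u$ be its result, and scale a reduced $w$ with support $S$ so that $V_v(w)=V_v(u)$. Suppose that $\sum_y\lfloor\log_2^+(w_y/u_y)\rfloor\ge12k$. Then some candidate $u'$ satisfies $u'\le u+w$, so $\hat V(u')\le1048\,\hat V(u)$. Its score is larger by a factor at least $(4096/1048)^k\ge2$, a contradiction. Hence $\sum_y\log_2^+(w_y/u_y)\le13k$. Inequality (3) gives $\sum_y\log_2^+(u_y/w_y)\le2k$. □

### Smoothing the Value Function

Fix $\sigma=1/64$ and write $c\langle z\rangle=(c_y(1+\sigma z_y))_y$. Products, exponentials and logarithms of vectors are taken coordinatewise. For a power series $P=\sum_\beta P_\beta z^\beta$, put

$$\|P\|_1=\sum_\beta|P_\beta|,\qquad\|P\|_*=\sum_\beta|P_\beta|4^{|\beta|}.$$

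The next lemma turns inequalities between gauges into sums of squares. Smoothing by a squared kernel is a known way to do this (see Fang and Fawzi 2021). Here the smoothing must also commute with belief updates and lose only a constant factor.

**Lemma 3.** *There are an absolute integer constant $C_1$ and, for each $k$, a probability density $\psi^2$ on $\mathbb R^k$ with the following properties. Write $\tilde f(w)=\int f(we^g)\psi(g)^2dg$. For every $c\in\mathbb R_+^k$ and $d\ge1$, there is a linear map $G_c$ from the span of the gauges to symmetric matrices indexed by the multi-indices of degree at most $d$. With $T_cf=\sum_{\beta,\beta'}(G_cf)_{\beta\beta'}z^{\beta+\beta'}$, every gauge $f$ satisfies:*

*(a) $\tilde f\le64f$. If $f$ is linear, then $\tilde f=\kappa f$ with $\kappa\ge1$.*

*(b) On $[-4,4]^k$, the function $\tilde f(c\langle z\rangle)$ is a power series $F$ with $\|F-T_cf\|_*\le2^{C_1k-d}f(c)$.*

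*(c) If $f'$ is in the span and $0\le f'\le f$, then $G_cf'$ is positive semidefinite with trace at most $2^{C_1k}f(c)$.*

*Proof.* Fix a smooth, even, real function of unit $L^2$ norm supported in $[-1,1]$. Let $\varphi_0$ be its $k$-fold tensor product. For the unitary Fourier transform, $|\hat\varphi_0|^2$ is the density of $k$ independent identically distributed variables of finite variance. By Chebyshev's inequality, it has mass at most $1/(4k)$ outside the $\ell_1$ ball of radius $bk$, for an absolute constant $b$.

Restrict $\hat\varphi_0$ to this ball and let $\varphi$ be the inverse transform. This function is entire, even, symmetric in its coordinates and real on $\mathbb R^k$. By Plancherel's theorem, for $\zeta\in\mathbb C^k$,

$$\|\varphi-\varphi_0\|_{L^2}^2\le\frac1{4k},\qquad\|\varphi(\cdot-\zeta)\|_{L^2}\le e^{bk\|\zeta\|_\infty}.$$

Let $\chi(g)=k/\sum_y\cosh g_y$, which is holomorphic for $\|\operatorname{Im}g\|_\infty<\pi/2$. For real $g$, we have $\chi\le1$ and $\chi e^{\|g\|_\infty}\le2k$, and $\chi\ge1/2$ on $[-1,1]^k$. If $\|\zeta\|_\infty\le1/2$, then

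$$\operatorname{Re}\cosh(g_y-\zeta_y)\ge e^{-1/2}\cos(1/2)\cosh g_y\ge\tfrac12\cosh g_y,$$

and so $|\chi(g-\zeta)|\le2\chi(g)$.

Integration over $[-1,1]^k$ shows that $\|\chi\varphi\|_{L^2}\ge1/4$. Set $\psi=\chi\varphi/\|\chi\varphi\|_{L^2}$. Treating this cube and its complement separately gives

$$\int\psi(g)^2e^{\|g\|_\infty}dg\le16\Big(e+\frac{2k}{4k}\Big)\le64.$$

Since $f(we^g)\le f(w)e^{\|g\|_\infty}$, we get $\tilde f\le64f$. By symmetry, $\kappa=\int e^{g_y}\psi^2$ does not depend on $y$. As $\psi^2$ is even, Jensen's inequality gives $\kappa\ge1$. This proves (a).

For $\|\zeta\|_\infty\le1/2$, the same bounds give

$$\int|\psi(u-\zeta)|^2e^{\|u\|_\infty}du\le K:=128ke^{bk}.$$

Expand $\psi(u-\ln(1+\sigma z))=\sum_\beta a_\beta(u)z^\beta$. The coefficients are real. On the complex polydisc of radius 16 we have $\|\ln(1+\sigma z)\|_\infty<1/2$. Cauchy's formula on its torus and Jensen's inequality therefore give

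$$\int a_\beta(u)^2e^{\|u\|_\infty}du\le K\,16^{-2|\beta|}.$$

Define $(G_cf)_{\beta\beta'}=\int f(ce^u)a_\beta(u)a_{\beta'}(u)\,du$. For a gauge $f$ and indices of any degree, Cauchy–Schwarz bounds the integral of the absolute value by $Kf(c)16^{-|\beta|-|\beta'|}$. If $0\le f'\le f$, then $G_cf'$ is a Gram matrix of trace at most $2^kKf(c)$.

Finally, substitute $u=g+\ln(1+\sigma z)$ in the definition of $\tilde f(c\langle z\rangle)$. By Fubini's theorem, on $[-4,4]^k$ the result is $\sum(G_cf)_{\beta\beta'}z^{\beta+\beta'}$, summed over all pairs of indices. The terms omitted from $T_cf$ have $|\beta|+|\beta'|>d$. Hence

$$\|F-T_cf\|_*\le Kf(c)\,2^{-d}\sum_{\beta,\beta'}2^{-|\beta|-|\beta'|}=4^kK\,2^{-d}f(c).$$

Choosing $C_1$ so that $4^kK\le2^{C_1k}$ for all $k$ proves (b) and (c). □

The algorithm never evaluates $\psi$ or $T_c$. They are used only in its analysis.

### The Convex Program

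**Lemma 4.** *Given anchors of polynomial length at all nodes later than $v_0$, and a rational weight $w_0$ of polynomial length, a number in $[V_{v_0}(w_0)/524,\,V_{v_0}(w_0)]$ can be computed in time $2^{O(k)}n^{O(1)}$.*

*Proof.* Count time from $v_0$, and keep only $v_0$ and the later nodes. Write $V=V_{v_0}(w_0)$. Put $d=C_1k+\lceil\log_2(12(H+1))\rceil$ and $\eta=2^{C_1k-d}\le1/(12(H+1))$.

*Cells.* The only cell of $v_0$ is $w_0$. Each later node has the cell $0$. For each of its anchors $u$, with support $S$, it also has all cells $c$ with support $S$ whose nonzero entries are integer powers of $1+\sigma$ and which satisfy

$$\sum_{y\in S}\big|\log_2\big(c_y/(2^iu_y)\big)\big|\le17k\quad\text{for some integer }|i|\le I.$$

All nonzero entries of anchors and of weights reachable from $w_0$ lie between $2^{-\operatorname{poly}(n)}$ and $2^{\operatorname{poly}(n)}$. Rounding the scale in the definition of an anchor to a power of two adds at most $k$ to the sum. So does rounding the entries down to powers of $1+\sigma$. For a sufficiently large polynomial $I$, every reachable reduced weight is thus $c\langle z\rangle$ for some cell $c$ and some $z\in[0,1]^k$. An $\ell_1$ ball of radius $O(k)$ in dimension at most $k$ contains $2^{O(k)}$ integer points, so there are $2^{O(k)}n^{O(1)}$ cells.

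*Transitions.* Let $c$ be a cell of $v$ and write $D=D_{vav'}$. A cell $c'$ of $v'$ is *admissible* if

$$\lambda_y:=(Dc)_y/c'_y\in[(1+\sigma)^{-1},1+\sigma]\quad\text{for all }y\in\operatorname{supp}c'.$$

Put $\tau_y(z)=\lambda_yz_y+(\lambda_y-1)/\sigma$ on this support, and $\tau_y=0$ elsewhere. Let $D'$ be $D$ with the entries outside this support set to zero. Each $\tau_y$ has $\|\tau_y\|_1\le4$, and

$$D'(c\langle z\rangle)=c'\langle\tau(z)\rangle,\qquad\|P\circ\tau\|_1\le\|P\|_*.\tag{4}$$

*Program.* The variables are linear functionals on the polynomials of degree at most $2d$ in $z$. Each is stored as at most $2^{k+2d}=2^{O(k)}(H+1)^2$ numbers. There is a functional $E_{vca}$ for each node, cell and action, and a functional $E_{vca}^{v'c'}$ for each admissible transition. We require $|E[z^\beta]|\le E[1]$ for every functional and monomial, so that $|E[P]|\le\|P\|_1E[1]$. We also require, for all $P$,

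$$\sum_aE_{v_0w_0a}[P]=P(0),\qquad\sum_{c'}E_{vca}^{v'c'}=E_{vca},\qquad\sum_{a'}E_{v'c'a'}[P]=\sum_{v,c,a}E_{vca}^{v'c'}[P\circ\tau].\tag{5}$$

Let $\nu(E)=\max\{0,-\lambda_{\min}\}$, where $\lambda_{\min}$ is the least eigenvalue of $(E[z^{\beta+\beta'}])_{|\beta|,|\beta'|\le d}$. Put $\Gamma=2^{C_1k}\max_{v,c}\sum_yc_yV_v(e_y)$. We maximise the concave function $R-2\Gamma N$, where

$$R=\sum_{v,c,a}E_{vca}[r_{va}\cdot c\langle z\rangle],\qquad N=\sum_{\text{all }E}\nu(E).$$

*The optimum is at least $V/2$.* Grow a tree from $(v_0,w_0)$. At $(v,w)$, choose an action $a$ optimal in (1) and collect $r_{va}\cdot w$. For each $v'$, create a child carrying the reduction of $D_{vav'}w$. By backward induction and the definition of reduction, the subtree at $(v,w)$ collects at least $\theta^{|\operatorname{supp}w|}V_v(w)$. The whole tree thus collects at least $\theta^kV\ge V/2$.

Write each weight in the tree as $c\langle z\rangle$ with $z\in[0,1]^k$, taking $z_y=0$ off its support. Along an edge from $c\langle z\rangle$ to $c'\langle z'\rangle$, we have $\lambda_y=(1+\sigma z'_y)/(1+\sigma z_y)$. The transition is therefore admissible and $z'=\tau(z)$. Let $E_{vca}$ be the sum of the evaluations at $z$ over the corresponding tree vertices. Define $E_{vca}^{v'c'}$ likewise over edges, using the parent's $z$. All constraints hold, $N=0$, and $R$ is the amount collected.

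*The optimum is at most $130V$.* Take any feasible point. By Lemma 3(c), every functional $E$ with subscripts $v,c$ satisfies

$$E[T_cf']\ge-\Gamma\nu(E)\quad\text{for }f'\text{ in the span with }0\le f'\le V_v.\tag{6}$$

For a linear gauge $\alpha$, parts (a) and (b) give

$$E[T_c\alpha]\ge E[\alpha\cdot c\langle z\rangle]-\eta(\alpha\cdot c)E[1],\qquad E[\alpha\cdot c\langle z\rangle]\ge(1-\sigma)(\alpha\cdot c)E[1]\ge0.\tag{7}$$

Smoothing commutes with diagonal maps. By (4), the series in Lemma 3(b) for $V_{v'}\circ D'$ at $c$ equals the series for $V_{v'}$ at $c'$ composed with $\tau$. They agree on $[-1,1]^k$, and hence coefficientwise. As $c'\le(1+\sigma)Dc$, we get

$$\|T_c(V_{v'}\circ D')-(T_{c'}V_{v'})\circ\tau\|_1\le\eta V_{v'}(D'c)+\eta V_{v'}(c')\le3\eta V_{v'}(Dc).\tag{8}$$

Let $R_t$ and $N_t$ be the parts of $R$ and $N$ with $v$ at time $t$. Both are nonnegative. Summing over the same nodes and over their cells and actions, put

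$$U_t=\sum E_{vca}[T_cV_v],\qquad M_t=\sum V_v(c)E_{vca}[1].$$

Apply (6) to $E_{vca}$ with $f'=V_v-r_{va}-\sum_{v'}V_{v'}\circ D_{vav'}$. Split each successor term using the second constraint in (5), and apply (6) to $E_{vca}^{v'c'}$ with $f'=V_{v'}\circ D-V_{v'}\circ D'$. Then use (7) on the reward and (8) on the successors. By (1), the errors from (7) and (8) total at most $3\eta V_v(c)E_{vca}[1]$. Summing and using the third constraint in (5) yields

$$U_t\ge R_t+U_{t+1}-3\eta M_t-\Gamma N_t.$$

Next apply (6) with $f'=V_v-\alpha$, where $\alpha$ is a linear form of $V_v$ that is maximal at $c$. Since $1-\sigma-\eta\ge1/2$, (7) gives

$$U_t\ge M_t/2-\Gamma N_t.$$

With $Q=1+6\eta$, these two inequalities imply $Q(U_t+\Gamma N_t)\ge R_t+U_{t+1}$. Divide by $Q^{t+1}$ and sum over $t$. Since $Q^{H+1}\le2$ and $U_t=0$ beyond the horizon, we obtain $U_0+\Gamma N\ge R/2$. By (5) and Lemma 3, $U_0=(T_{w_0}V_{v_0})(0)\le(64+\eta)V$. Hence $R-2\Gamma N\le130V$.

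*Solving the program.* The total mass $\sum E_{vca}[1]$ is multiplied by $|X|$ at each time step, so the feasible set is a bounded rational polytope. The objective can be evaluated to any precision in polynomial time, and has a Lipschitz constant of polynomial length in the program size. Such a concave function can be maximised to additive error $\epsilon'$ in time polynomial in the program size and $\log(1/\epsilon')$, by the ellipsoid method in the affine hull of the polytope (Grötschel, Lovász, and Schrijver 1988).

Let $W=\max_y(w_0)_yV_{v_0}(e_y)$, so that $W\le V\le kW$. If $W=0$, return 0. Otherwise take $\epsilon'=W/4$. The computed optimum lies in $[V/4,131V]$, and we return it divided by 131. □

**Algorithm 1**: value estimate for one group of models

1. For $t=H,H-1,\dots,1$, compute the anchors at time $t$ by Lemma 2, using Lemma 4 as $\hat V$.
2. Return the estimate of Lemma 4 at $(x_0,0)$ for the restricted prior.

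*Proof of Proposition 3.* Each call to Lemma 4 uses only anchors at later times, which have already been stored. Their lengths are bounded by a fixed polynomial in $n$. Algorithm 1 therefore makes $2^{O(k)}n^{O(1)}$ calls, each of cost $2^{O(k)}n^{O(1)}$. The largest estimate over the groups is a $524\lceil m/k\rceil$-approximation. The two consequences follow by taking $k=\lceil1048m/\rho\rceil$ and $k=\lceil\log_2n\rceil$. □

## Discussion

The PSPACE-hardness of hmMDPs does not depend on fine numerical distinctions. It persists when one must only tell whether some policy succeeds with probability $m^{-\varepsilon}$ in every model, or no policy exceeds $m^{-1+\varepsilon}$ on average. For the same reason, Proposition 1 also applies to the worst-case value used for multiple-environment MDPs. Under rETH, Propositions 2 and 3 identify $m/\rho$ as the quantity that governs the cost of a $\rho$-approximation.

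These are worst-case results, and the constants in Algorithm 1 are far too large for field use. The algorithm estimates the optimal value; we have not shown how to extract a policy with the same guarantee. We also do not know whether Proposition 1 remains true when the value in the Yes case must be 1.
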